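# Fair Committee Selection below Distortion 3: An Exponential Query Lower Bound and a Population-Independent Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinal fair $k$-center problem. There are $n$ agents in an unknown metric space, split into disjoint groups, and each agent ranks all agents by distance. Using the rankings and few distance queries, we must choose $k$ agents who meet given group quotas, so as to minimize the largest distance from an agent to the committee. Distortion 3 is known to be attainable with $O(k^2)$ queries. Without quotas, the same budget gives distortion 2.

We prove that this gap cannot be closed with any number of queries polynomial in $k$. Every algorithm with distortion below 3 for all $n$ needs $\Omega(2^{k/6}/\sqrt k)$ queries, even with randomization and unlimited computation. The hard instances have $k$ groups with one seat each, and $n$ doubly exponential in $k$.

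We also prove that the number of queries need not grow with $n$. A randomized algorithm with unrestricted running time attains distortion 2 with probability $1-\delta$, using $2^{O(k^2\log k)}\log(1/\delta)$ queries. No budget that depends only on $k$ gives distortion below 2.

## 1 Introduction

Agents who elect a committee from among themselves can usually rank one another, but find it harder to state numerical costs. The metric distortion framework [6, 7] measures what is lost by relying on rankings. It assumes that they come from an unknown metric, and compares the chosen committee with the best one for that metric.

For the egalitarian objective, rankings alone give no bounded distortion once $k\ge3$. Burkhardt et al. [2] showed that $(k^2-k)/2$ distance queries give distortion 2, however large the population is. Gadekar, Gionis, Thejaswi and Tu [1] added a minimum quota for each demographic group. They obtained distortion 3 with $2k^2$ queries and distortion 5 with $O(k\log^2k)$ queries, again independently of $n$.

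These results leave open whether fairness itself requires more cardinal information. The loss from 2 to 3 could be an artifact of the method in [1], which first finds unconstrained centers and then moves them into the right groups. Beating 3 is NP-hard [3], but that does not constrain an algorithm that is charged only for queries. To our knowledge, the best query lower bound was the $\Omega(k)$ bound of [2], which holds without quotas. No distortion below 3 was known with a budget independent of $n$.

**Our contributions.** For randomized algorithms with unrestricted running time, we determine the best distortion under a polynomial budget in $k$, and under an arbitrary budget in $k$.

- Distortion below 3 requires $\Omega(2^{k/6}/\sqrt k)$ queries, for $k$ groups with unit quotas and sufficiently large $n$ (Theorem 4). Thus the factor 3 of [1] is optimal among algorithms with $\mathrm{poly}(k)$ queries. Corollary 10 gives a lower bound for smaller $n$.
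- Distortion 2 is attainable by a randomized algorithm with $2^{O(k^2\log k)}$ queries, for every $n$ and all feasible quotas on disjoint groups (Theorem 11).

Together with a simple bound below 2 (Proposition 3), this gives the following worst-case query complexities.

| Distortion $D$ | Without quotas | With quotas |
|---|---|---|
| $D\ge3$ | $O(k^2)$ [2] | $O(k^2)$ [1] |
| $2\le D<3$ | $O(k^2)$ [2] | **between $2^{\Omega(k)}$ and $2^{O(k^2\log k)}$** |
| $D<2$ | $\Omega(n)$ for fixed $k$ | $\Omega(n)$ for fixed $k$ |

### 1.1 Our techniques

Both results concern the structure of metrics that share one ranking profile. All balls around an agent, in all such metrics, are prefixes of that agent's ranking. They are therefore nested.

For the lower bound, we build $2^K$ metrics with a common profile, where $K=2^{\Omega(k)}$, such that each feasible committee is good for at most $k$ of them. The metrics are indexed by the leaves of a binary tree of depth $K$. For each committee and each leaf where it should fail, we provide an agent far from all its members. The difficulty is that this agent must be well served by the optimal committee of every metric, without violating nestedness. We achieve this with a gadget of six groups that detects whether one leaf lies between two others in a linear order. Only $O(\log K)$ orders are needed to express all the relevant betweenness relations, which is the source of the exponential bound.

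For the upper bound, we assemble a committee from the optimal committees of several hypothetical metrics. Nestedness gives a sufficient condition for such a hybrid to have distortion 2, with one requirement per seat. We sample hypothetical metrics from a sequence of increasingly informed posterior distributions. From the samples we extract $k+1$ metrics, no two of which can violate the requirement at the same seat. One of them therefore satisfies it at every seat. A symmetry argument transfers this success to the true metric.

### 1.2 Further related work

Fair $k$-center with known distances was introduced by Kleindessner et al. [8] and admits polynomial-time 3-approximations [9, 10]. Thejaswi [3], building on Chuzhoy et al. [4], showed that improving this factor is NP-hard. We borrow from [3] the device of an isolated point that uses up the seat of one group. Pulyassary and Swamy [5] study committee election with queries for the sum of the $\ell$ largest costs, without quotas.

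Hiding a leaf of a binary tree behind a fixed profile also underlies the $\Omega(k)$ bound of [2], where the tree has depth $k-1$. Our orders combine Spencer's lexicographic constructions [12] with the set systems of Kleitman and Spencer [11]. The upper bound uses an Erdős–Rado extraction [13], the minimax principle [14] and parametric search [15].

Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 presents the algorithm.

## 2 Problem Formulation

Let $(U,d)$ be a metric space on $n$ agents. A *profile* gives each agent $v$ a linear ranking of $U$. It is *consistent* with $d$ if $d(v,y)\le d(v,y')$ whenever $v$ ranks $y$ before $y'$.

**Definition 1 (Ordinal fair $k$-center [1]).** The input consists of $k$, a profile consistent with an unknown metric $d$, a partition of $U$ into groups $G_i$, and integer quotas $\alpha_i\ge0$. A committee $S\subseteq U$ is *feasible* if $|S|=k$ and $|S\cap G_i|\ge\alpha_i$ for all $i$. We assume that one exists. The cost of $S$ is $\max_{v\in U}d(v,S)$, and $\mathrm{OPT}$ is the least cost of a feasible committee.

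An algorithm may adaptively query distances $d(v,y)$, and we count queries in the worst case. It has *distortion $D$* if, on every instance, it returns a feasible committee of cost at most $D\cdot\mathrm{OPT}$ with probability at least $2/3$. This is the constant-probability notion of [2].

**Reduction to seats.** Create $\alpha_i$ seats reserved for $G_i$, and $k-\sum_i\alpha_i$ seats open to everyone. A *slate* $(o_1,\dots,o_k)$ assigns an eligible agent to each seat, with repetitions allowed. Every feasible committee can be arranged as a slate. Conversely, adding agents to a slate yields a feasible committee of no greater cost. It thus suffices to find a good slate.

**Preliminaries.** The cost of a slate can be found with $k$ queries. Assign every agent to its favorite member, and query each member's distance to the assigned agent that it ranks last.

**Observation 2.** Let $(d_t)_{t\in H}$ be metrics on $U$. Suppose that for each agent $v$, the functions $t\mapsto d_t(v,y)$, for $y\in U$, are totally ordered pointwise. Then one profile is consistent with every $d_t$.

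Indeed, each $v$ can rank the agents in that order. The next statement is proved in Appendix A.

**Proposition 3.** For every fixed $k\ge1$ and $D<2$, distortion $D$ requires $\Omega(n)$ queries, with or without quotas.

## 3 Distortion below 3 requires $2^{\Omega(k)}$ queries

For $r\ge4$, let $K_r=\binom{r-1}{\lceil r/2\rceil}=\Theta(2^r/\sqrt r)$.

**Theorem 4.** Let $k\ge26$, $r=\lfloor(k-2)/6\rfloor$ and $K=K_r$. For every randomized algorithm making at most $K/2$ queries, there is an instance with $k$ groups, unit quotas, $2^{O(kK)}$ agents and $\mathrm{OPT}=1$ on which it returns a feasible committee of cost less than 3 with probability at most $k2^{-K/5}$. In particular, distortion $D<3$ for all $n$ requires $\Omega(2^{k/6}/\sqrt k)$ queries.

### 3.1 Overview

The theorem follows by counting from the next proposition.

**Proposition 5.** Let $r\ge4$, $2\le K\le K_r$ and $H=\{0,1\}^K$. There is a set of at most $2^{(6r+3)K}$ agents, partitioned into $6r+2$ groups with one seat each, and there are metrics $(d_t)_{t\in H}$ with nonzero distances in $\{1,2,3\}$, such that:

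1. one profile is consistent with every $d_t$;
2. $\mathrm{OPT}=1$ in every $d_t$;
3. every feasible committee has cost 3 in all but at most $6r+1$ of the metrics.

We call the elements of $H$ *states*. We define $r$ orders on the states, then the candidates, and then *witnesses*, which are the agents that make committees fail. Finally we define and verify the metrics.

### 3.2 The orders

Two distinct states *split* at the first coordinate where they differ. A *subtree* is the set of all states with a given prefix. Let $J(x,y)$ be the smallest subtree containing $x$ and $y$.

Choose distinct sets $E_1,\dots,E_K\subseteq[r-1]$ of size $\lceil r/2\rceil$. For $i\in[r]$, let $<_i$ be the lexicographic order on $H$ in which 0 precedes 1 at coordinate $\ell$ exactly when $i\in E_\ell$.

**Lemma 6.** Let $a\ne h$ be states.

(a) For each $m\in J(a,h)$, some $i$ satisfies $h<_i a$ and $h\le_i m\le_i a$.

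(b) For each $m\notin J(a,h)$, some $i$ satisfies $h<_i a$ and $h<_i m$. The same $i$ can be used for all $m$ that split from $h$ at the same coordinate.

*Proof.* Any two sets $E_\ell,E_{\ell'}$ intersect, neither contains the other, and both miss $r$. Hence we can prescribe the outcomes of any two comparisons that are decided at different coordinates.

Let $a$ and $h$ split at $\ell$. In (b), $m$ and $h$ split before $\ell$, so both comparisons can be prescribed.

In (a), prescribe $h<_i a$. This suffices if $m\in\{a,h\}$. Otherwise, if $m_\ell=h_\ell$, then $m<_i a$ follows, and we also prescribe $h<_i m$. If $m_\ell=a_\ell$, then $h<_i m$ follows, and we also prescribe $m<_i a$. In both cases the second comparison is decided after $\ell$. ∎

### 3.3 The candidates

The *hub* agents $c^x$, for $x\in H$, form one group. For each $i\in[r]$ there is a *block* with agents
$$p_1^x,\ p_2^x,\ p_3^x,\ p_4^x,\ b^x,\ q^x,\ u^x\qquad(x\in H).$$
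We omit the block index, and within block $i$ all comparisons of states refer to $<_i$. We call the $p_j^x$ *chain agents*, and we call the $q^x$ and $u^x$ *volatile*.

In each block, each of the six symbols $p_1,p_2,p_3,p_4,b,q$ defines a group. This gives $6r+1$ groups so far. The last group $G_0$ contains all the $u^x$, all witnesses, and an agent $\omega$.

A *link* joins two agents and is *on* in a specified set of states, its *on-set*. We create the following links among the hub agents and the agents of each block.

- **(L1)** $c^xc^y$ and $p_4^xp_4^y$ for $x\ne y$, always on.
- **(L2)** $p_j^zc^x$ for $j\le3$ and $x<z$, always on.
- **(L3)** $p_j^zp_{j+1}^x$ for $j\le3$ and $z<x$, on in the states $t\ge x$.
- **(L4)** $b^zq^x$ for all $z,x$, on in the states $t\ge x$.
- **(L5)** $b^zu^x$ for $z<x$, always on.

A *selection* $S$ consists of one agent from each group other than $G_0$. A pair $(S,h)$ is *generic* if no member of $S$ has superscript $h$.

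Fix a generic pair. An agent $p_j^z\notin S$ with $j\le3$ is *free* if it has no link to a chain agent of $S$. It is *$h$-free* if no such link is on in state $h$. The following lemma is the key property of the chain agents.

**Lemma 7.** Let $(S,h)$ be generic, fix a block, and let $z\le h\le m$. If none of $p_1^z,p_2^z,p_3^z$ is $h$-free, then one of $p_1^m,p_2^m,p_3^m$ is free.

*Proof.* Let $p_j^{x_j}$ be the chain agents of $S$ in this block. For $j\le3$:

- $p_j^z$ fails to be $h$-free exactly when $x_j=z$, or $z<x_{j+1}<h$, or $j\ge2$ and $x_{j-1}<z$;
- $p_j^m$ fails to be free exactly when $x_j=m$, or $x_{j+1}>m$, or $j\ge2$ and $x_{j-1}<m$.

We may assume that $p_1^m$ is not free. We cannot have $x_1=z=m$, since then $x_1=h$. So the two conditions for $j=1$ leave two cases:
$$\text{(i) } x_1=z \text{ and } x_2>m,\qquad\text{(ii) } x_1=m\text{ and } z<x_2<h.$$
In both cases $x_1\ge z$ and $x_2>z$. The condition for $p_2^z$ then gives $z<x_3<h$, and the condition for $p_3^z$ gives $z<x_4<h$. Hence $p_3^m$ is free in case (i), and $p_2^m$ is free in case (ii). ∎

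### 3.4 The witnesses

We treat each generic pair $(S,h)$ separately. Let $c^a$ be the hub agent of $S$.

**Type 0.** In some block, the $b$-agent and the $q$-agent of $S$ both have superscripts greater than $h$. We add no witness.

**Type 1.** The pair is not of type 0, and some block $i$ with $h<_i a$ has an $h$-free agent of superscript $z$ for every $z\le_i h$. We add a witness $w(S,h)$ to one such block, and call $h$ its *threshold*. Its links are as follows.

- For each $z\le h$, it is linked to one $h$-free agent of superscript $z$. These links are always on.
- If the $q$-agent of $S$ in this block has superscript less than $h$, the witness is linked to $q^z$ for all $z>h$. Otherwise the $b$-agent of $S$ has superscript less than $h$, and the witness is linked to $b^z$ and $u^z$ for all $z>h$. In either case, a link to an agent of superscript $z>h$ is on in the states $t\ge z$.

**Type 2.** The pair is of neither type above. Then every block $i$ with $h<_i a$ has some $z\le_i h$ with no $h$-free agent. By Lemma 7, such a block has a free agent of superscript $m$ for every $m\ge_i h$.

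We add a witness $w(S,h)$ that belongs to no block. For each $m\in H$, take the index $i=i(m)$ from Lemma 6, and link the witness to a free agent of superscript $m$ in block $i$. If $m\in J(a,h)$, this link is always on. Otherwise its on-set is
$$I_m=\bigl(H\setminus J(m,h)\bigr)\cup\{t:t\ge_i m\}.$$

We will use the following property:
$$\text{the sets } I_m \text{ of one witness are nested and disjoint from } J(a,h).\tag{1}$$
To see this, note that $h<_i m$, so $I_m$ avoids the half of $J(m,h)$ that contains $h$. That half contains $J(a,h)$. It also contains $J(m',h)$ whenever $m'$ splits from $h$ later than $m$ does, and then $I_m\subseteq I_{m'}$. If $m$ and $m'$ split from $h$ at the same coordinate, their sets use the same subtree and the same order, so they are nested.

In both types, $w(S,h)$ has no link to a member of $S$.

### 3.5 The metrics

Write $[\cdot]$ for the indicator of a condition. The distance $d_t$ between distinct agents is given by the following mutually exclusive rules.

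- **(D1)** For volatile agents of one block,
$$d_t(q^x,q^y)=d_t(u^x,u^y)=2-[t\ge\min(x,y)],\qquad d_t(q^x,u^y)=3-[t\ge x]-[t\ge y].$$
- **(D2)** Linked agents are at distance 1 if the link is on, and at distance 2 otherwise.
- **(D3)** Let $v$ be volatile with superscript $x$, and let $y$ be a non-volatile agent of its block that is not linked to $v$. Their distance is $3-[t\ge x\text{ and }t>h]$ if $y$ is a witness with threshold $h$, and $3-[t\ge x]$ otherwise.
- **(D4)** A volatile agent is at distance 3 from all agents outside its block. The agent $\omega$ is at distance 3 from all other agents.
- **(D5)** A witness $w=w(S,h)$ is at distance $2+[t\in F]$ from each non-volatile $s\in S$. Here $F=\{t:t\le_i h\}$ if $w$ and $s$ both lie in block $i$, and $F=J(a,h)$ if $w$ has type 2 and $s=c^a$. In all other cases $F=H$.
- **(D6)** All remaining distances are 2.

**Lemma 8.** Every $d_t$ is a metric.

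*Proof.* Call two agents *neighbors* if their distance is 1. It suffices to show that agents at distance 3 have no common neighbor. Call a volatile agent of superscript $x$ *awake* if $t\ge x$, and *asleep* otherwise.

*Rule (D4).* The agent $\omega$ has no neighbors. The neighbors of a volatile agent are volatile agents, $b$-agents and witnesses of its block. All their neighbors lie in that block.

*Rule (D1).* Distance 3 occurs only when $q^x$ and $u^y$ are both asleep. The neighbors of $q^x$ are then the awake $q$-agents. The neighbors of $u^y$ are the awake $u$-agents and the $b^z$ with $z<y$. These sets are disjoint.

*Rule (D3).* If $y$ is a witness with threshold $h\ge t$, its neighbors are chain agents, which have no volatile neighbors. Otherwise distance 3 means that $v$ is asleep, and there are two possibilities for a common neighbor.

- It is an awake agent $v'$ with the same symbol as $v$. Then $v'$ has a smaller superscript than $v$. By (L4), (L5) and the type 1 construction, every agent linked to $v'$ is also linked to $v$.
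- It is some $b^z$ with $z<x$, and $v=u^x$. Then $y$ is a witness with threshold less than $z$ that is linked to $b^z$. Hence it is linked to $u^x$.

Both possibilities contradict the assumption that $y$ is not linked to $v$.

*Rule (D5), type 1.* Let $w$ lie in block $i$. Its neighbors are non-witness agents of that block, and these have no neighbors in other blocks. Its chain neighbors have superscripts $z\le h<a$, so none of its neighbors is linked to $c^a$. This handles all $s$ outside the block.

For $s$ inside the block, distance 3 means $t\le h$. The neighbors of $w$ are then $h$-free chain agents. They have no links to $b$-agents. Their links to chain agents of $S$ are off in state $h$, and so also in state $t$.

*Rule (D5), type 2.* The neighbors of $w$ are free chain agents, so the only member of $S$ to which they can be linked is $c^a$. Suppose that $t\in J(a,h)$. By (1), every neighbor has a superscript $m\in J(a,h)$. Lemma 6(a) gives $m\le_{i(m)}a$, so that neighbor is not linked to $c^a$. ∎

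**Lemma 9.** One profile is consistent with every $d_t$.

*Proof.* We apply Observation 2. For a volatile agent of superscript $x$, each distance function to another agent appears in the list
$$1,\qquad 2-[t\ge y]\ \ (y\le x),\qquad 3-[t\ge x]-[t\ge y]\ \ (y\in H),$$
$$3-[t\ge x],\qquad 3-[t\ge x\text{ and }t>h]\ \ (h\in H),\qquad 3.$$
Each family is pointwise non-decreasing in its parameter and lies pointwise below the next family.

For a non-volatile agent, each distance function to another agent is either $2-[t\in I]$ for an on-set $I$, or $2+[t\in F]$ for a set $F$ that we call a *far-set*. Functions of the first kind lie below those of the second. It remains to check that the on-sets at each agent are nested, and that its far-sets are nested. Apart from $\emptyset$ and $H$, these sets have the following forms.

| Agent | On-sets | Far-sets |
|---|---|---|
| hub agent $c^x$ | none | subtrees containing $x$ |
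| chain agent $p_j^m$ of block $i$ | $\{t\ge_i x\}$ with $x\ge_i m$; or $(H\setminus J)\cup\{t\ge_i m\}$ with $J$ a subtree containing $m$ | initial segments of $<_i$ |
| $b$-agent or witness of block $i$ | final segments of $<_i$ | initial segments of $<_i$ |
| witness of type 2 | its sets $I_m$ | $J(a,h)$ |
| $\omega$ | none | none |

Subtrees containing a fixed state are nested. For a chain agent, the set $\{t\ge_i m\}$ contains all on-sets of the first form and is contained in all those of the second. For a witness of type 2 we use (1). So every entry of the table is a nested family. ∎

### 3.6 Putting everything together

*Proof of Proposition 5.* There are at most $2^{(6r+2)K}$ witnesses and $(7r+1)2^K+1$ other agents, which gives the size bound. Lemmas 8 and 9 give part 1.

For part 2, fix $t$. Take $\omega$ together with the agent of superscript $t$ from each other group. Every agent outside this committee has a neighbor in it:

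- The agents $c^z$ and $p_4^z$ have $c^t$ and $p_4^t$, respectively.
- For $j\le3$, the agent $p_j^z$ has $p_{j+1}^t$ if $z<t$, and $c^t$ if $z>t$.
- The agents $b^z$ and $q^z$ have $q^t$.
- The agent $u^z$ has $q^t$ if $z\le t$, and $b^t$ if $z>t$.
- Every witness has a link, on in state $t$, to a chain agent, $b$-agent or $q$-agent of superscript $t$.

For part 3, a committee without $\omega$ always has cost 3. Every other feasible committee is $S\cup\{\omega\}$ for a selection $S$. The pair $(S,h)$ is generic for all but at most $6r+1$ states $h$, so fix such an $h$.

If $(S,h)$ has type 0, take a block that shows this, and let $x>h$ be the smaller superscript of its $b$-agent and $q$-agent in $S$. By (D1), (D3) and (D4), the agent $u^x$ is at distance 3 from the entire committee in state $h$. If $(S,h)$ has type 1 or 2, the same holds for $w(S,h)$, by (D3), (D4) and (D5). ∎

*Proof of Theorem 4.* Take the instance of Proposition 5. Add $k-6r-2$ singleton groups, whose agents are at distance 3 from everyone else. Draw the state uniformly from $H$.

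Every query has at most three possible answers. A deterministic algorithm with at most $K/2$ queries therefore has at most $3^{K/2}$ possible outputs. Each feasible output has cost less than 3 in at most $k$ states. The success probability is thus at most $k3^{K/2}2^{-K}\le k2^{-K/5}$. Averaging over the random choices of a randomized algorithm gives the same bound, so it holds for some fixed state. ∎

Combining many small copies of the construction gives a bound for smaller populations. The proof is in Appendix B.

**Corollary 10.** There are constants $c,C>0$ such that the following holds for all $k\ge C$ and $n\ge Ck$. On instances with $n$ agents and $k$ groups with unit quotas, distortion $D<3$ requires at least
$$c\cdot\min\left\{2^{k/7},\ \frac{k\log(n/k)}{(\log\log(n/k))^2}\right\}$$
queries.

For example, $O(k)$ queries are insufficient already when $n=k^2$.

## 4 2-Distortion with $2^{O(k^2\log k)}$ queries

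**Theorem 11.** For $k\ge2$ and $0<\delta\le1/3$, there is a randomized algorithm for ordinal fair $k$-center that makes $2^{O(k^2\log k)}\log(1/\delta)$ queries and returns a feasible committee of cost at most $2\cdot\mathrm{OPT}$ with probability at least $1-\delta$.

We claim no bound on the running time.

### 4.1 Overview

Fix the profile and the seats. Until Section 4.5, we assume that $\mathrm{OPT}\le1$ and seek a slate of cost at most 2. We access the metric only through *tests*, which ask whether a given distance is at most 1, or whether it is at most 2.

A *scenario* $x$ is a consistent metric $d_x$ together with a slate $(o_1^x,\dots,o_k^x)$ of cost at most 1 in $d_x$. We call the $o_N^x$ its *picks*. Let $B_x(v,\rho)$ be the closed ball of radius $\rho$ around $v$ in $d_x$. We identify scenarios with the same picks and the same balls of radii 1 and 2, so there are finitely many. Any two balls around the same agent are nested, even if they come from different consistent metrics.

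For an agent $o$, write $\beta_o(x)=|B_x(o,2)|$. Then $\beta_o(y)\le\beta_o(x)$ is equivalent to $B_y(o,2)\subseteq B_x(o,2)$. One test decides whether $\beta_o\ge\theta$ in the true metric, namely the test on the $\theta$-th agent in the ranking of $o$.

Section 4.2 gives a certificate that a slate has cost at most 2. Sections 4.3 and 4.4 find such a certificate when the true scenario is drawn from a known prior. Section 4.5 removes the prior and the assumption on $\mathrm{OPT}$.

### 4.2 Combining picks from different scenarios

We first define the *label* of a scenario $x$ relative to a scenario $y$. Assign each pick $s$ of $y$ to the first seat $N$ with $d_x(s,o_N^x)\le1$. Let $Y_N^y$ be the set of picks assigned to $N$, and put
$$W_N^y=\bigcup_{s\in Y_N^y}B_y(s,1).$$
The sets $W_1^y,\dots,W_k^y$ cover $U$. The label records the assignment and, for each $N$, whether $W_N^y\subseteq B_y(o_N^x,2)$. There are at most $Q=(2k)^k$ labels.

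Let $Z$ be a nonempty set of scenarios. A *$Z$-class* is a maximal set of scenarios that have the same label relative to each $y\in Z$. There are at most $Q^{|Z|}$ such classes. A class $\Gamma$ determines the sets $W_N^y$ and $Y_N=\bigcup_{y\in Z}Y_N^y$. Call seat $N$ *stable* for $\Gamma$ if $W_N^y\subseteq B_y(o_N^x,2)$ for all $y\in Z$. This does not depend on the choice of $x\in\Gamma$.

**Lemma 12.** Let $h$ be a scenario and $\Gamma$ a $Z$-class. For each seat $N$, let $o_N$ be the $N$-th pick of some scenario in $\Gamma$. Suppose that:

1. if $N$ is stable, then $\beta_{o_N}(y)\le\beta_{o_N}(h)$ for some $y\in Z$;
2. if $N$ is not stable, then $Y_N\subseteq B_h(o_N,1)$.

Then the slate $(o_1,\dots,o_k)$ has cost at most 2 in $d_h$.

*Proof.* We first show that every seat $N$ satisfies
$$W_N^y\subseteq B_y(o_N,2)\cup B_h(o_N,2)\quad\text{for all }y\in Z,\tag{2}$$
$$B_y(o_N,2)\subseteq B_h(o_N,2)\quad\text{for some }y\in Z.\tag{3}$$
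Both are immediate for stable seats.

Let $N$ be unstable, and take $y\in Z$ and $s\in Y_N^y$. We know that $o_N\in B_h(s,1)$. If $B_y(s,1)\subseteq B_h(s,1)$, the triangle inequality in $d_h$ gives $B_y(s,1)\subseteq B_h(o_N,2)$. Otherwise nestedness gives $o_N\in B_y(s,1)$, and the triangle inequality in $d_y$ gives $B_y(s,1)\subseteq B_y(o_N,2)$. This proves (2).

Since $N$ is unstable, some $y\in Z$ has $W_N^y\not\subseteq B_y(o_N,2)$. By (2), $B_h(o_N,2)\not\subseteq B_y(o_N,2)$, and nestedness gives (3).

Now consider any agent $w$. Let $o$ be its favorite member of the slate, and choose $y$ as in (3) for $o$. Some $W_N^y$ contains $w$. By (2), either $d_h(w,o_N)\le2$, and we are done, or $d_y(w,o_N)\le2$. In the latter case $d_y(w,o)\le2$, because $o$ is the favorite of $w$. The choice of $y$ then gives $d_h(w,o)\le2$. ∎

Condition 2 can be met from a short list. For each class $\Gamma$, seat $N$ and agent $s\in Y_N$, consider the picks $o_N^x$ with $x\in\Gamma$ that rank $s$ last within $Y_N$. If there are any, call the one that $s$ ranks first a *helper* for $(Z,\Gamma,N)$. Each $Z$ has at most $k|Z|Q^{|Z|}$ helpers in total.

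**Lemma 13.** If $h\in\Gamma$ and $N$ is unstable, then some helper $o$ for $(Z,\Gamma,N)$ satisfies $Y_N\subseteq B_h(o,1)$.

*Proof.* Instability implies $Y_N\ne\emptyset$. Let $s$ be the element of $Y_N$ that $o_N^h$ ranks last, and let $o$ be the helper chosen for $s$. Every $s'\in Y_N$ satisfies $d_h(o,s')\le d_h(o,s)\le d_h(o_N^h,s)\le1$. ∎

### 4.3 Exploration phase

Fix a prior $\mu$ on the scenarios, and set
$$L=(k+2)(2Q)^{k+1},\qquad m=4L^2Q^{k+1},\qquad M=4kL^2m.$$
All three numbers are $2^{O(k^2\log k)}$.

For an agent $o$ and a distribution $\nu$ on scenarios, let $\theta_\ell$, for $\ell\in[M]$, be the least integer with $\nu(\beta_o\le\theta_\ell)\ge\ell/M$. The *$(o,\nu)$-cells* are the singletons $\{\theta_\ell\}$ and the maximal integer intervals that avoid all the $\theta_\ell$. Under $\nu$, the value $\beta_o$ falls in any given non-singleton cell with probability at most $1/M$. The cell containing $\beta_o(z)$ can be found with $2M$ tests on a scenario $z$.

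The *exploration* of a scenario $z$ has stages $j=1,\dots,L$. Stage $j$ proceeds as follows.

1. Let $\mu_j$ be $\mu$ conditioned on the answers to all earlier tests.
2. Draw $m$ *donors* and one *reference* $g_j$ independently from $\mu_j$.
3. For each pick $o$ of each new donor, and each $i\le j$, find the $(o,\mu_i)$-cell containing $\beta_o(z)$.

The exploration uses at most $2kmML^2$ tests. The references influence neither the tests nor the donors.

Call a set $Z$ *$j$-admissible* if it consists of $z$ and at most $k$ of $g_1,\dots,g_{j-1}$. A scenario $h$ is *served at stage $j$* if some $j$-admissible $Z$ has the following property. For every seat $N$, there are a donor $x$ in the $Z$-class of $h$ and a scenario $y\in Z$ with
$$\beta_{o_N^x}(y)\le\beta_{o_N^x}(h).\tag{4}$$
The donor may come from any stage, including a stage after $j$.

**Lemma 14.** If $z\sim\mu$, then with probability at least $1/2$ there is a $j$ such that $g_j$ is served at stage $j$.

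*Proof.* We define two events and show that together they imply the claim.

**Event A.** There are no stages $i\le\ell<j$ and pick $o$ of a stage-$\ell$ donor such that
$$\beta_o(g_j)<\beta_o(g_i)\le\beta_o(z).$$

The reference $g_j$ agrees with $z$ on all tests of stage $\ell$. So $\beta_o(g_j)$ and $\beta_o(z)$ lie in the same $(o,\mu_i)$-cell. The displayed inequalities would imply that this cell is not a singleton and contains $\beta_o(g_i)$. Given $z$ and all donors, $g_i$ has distribution $\mu_i$, so this has probability at most $1/M$. A union bound over $i$ and $o$ shows that A fails with probability at most $kL^2m/M=1/4$.

**Event B.** For every set $Z$ formed by $z$ and the references of at most $k$ stages, at most $k$ stages are deficient. Here a stage $j$ is *deficient* if it comes after all the stages that define $Z$, and the $Z$-class of $g_j$ contains no stage-$j$ donor.

Fix the stages that define $Z$, and a later stage $j$. Condition on $z$ and on everything drawn before stage $j$. The new donors and $g_j$ are independent samples from $\mu_j$. So stage $j$ is deficient with conditional probability
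$$\sum_\Gamma\mu_j(\Gamma)\bigl(1-\mu_j(\Gamma)\bigr)^m\le\frac{Q^{k+1}}m=\frac1{4L^2}.$$
Any $k+1$ given stages are therefore all deficient with probability at most $(4L^2)^{-(k+1)}$. By a union bound, B fails with probability at most $(L+1)^kL^{k+1}(4L^2)^{-(k+1)}\le1/4$.

**Extracting $k+1$ references.** Assume A and B. For $t=0,\dots,k$, we construct a set $Z_t$, a $Z_t$-class $\Gamma_t$, and a set $P_t$ of at least $2(k+2)(2Q)^{k-t}$ stages whose references lie in $\Gamma_t$.

Start with $Z_0=\{z\}$. Let $\Gamma_0$ be a $Z_0$-class containing the references of at least $L/Q$ stages, and let $P_0$ be the set of those stages.

Given $P_t$, let $j_t$ be its $(k+2)$-th smallest element, and put $h_t=g_{j_t}$. If $t<k$, set $Z_{t+1}=Z_t\cup\{h_t\}$. At least half of $P_t$ comes after $j_t$, and the references of those stages fall into at most $Q$ different $Z_{t+1}$-classes. The most frequent class defines $\Gamma_{t+1}\subseteq\Gamma_t$, and its stages after $j_t$ form $P_{t+1}$.

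All stages in $P_t$ come after the stages that define $Z_t$. By B, one of the first $k+1$ stages of $P_t$ has a donor $x_t\in\Gamma_t$. This stage precedes $j_t$ and follows $j_0,\dots,j_{t-1}$.

**No seat fails twice.** Suppose that no $h_t$ is served at stage $j_t$. The set $Z_t$ is $j_t$-admissible. So for each $t$ there is a seat $N_t$ at which (4) fails for $h_t$, for all donors in $\Gamma_t$ and all $y\in Z_t$. There are only $k$ seats, so $N_s=N_t=N$ for some $s<t$.

Let $o$ be the $N$-th pick of $x_t$, and note that $x_t\in\Gamma_t\subseteq\Gamma_s$. The failure for $h_s$, with $y=z$, gives $\beta_o(h_s)<\beta_o(z)$. The failure for $h_t$, with $y=h_s$, gives $\beta_o(h_t)<\beta_o(h_s)$. These two inequalities contradict A. ∎

### 4.4 Selection phase

Lemma 14 serves one of the references, whereas we need to serve the true scenario. The algorithm therefore exchanges their roles at a random stage.

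> **Algorithm 1.** *Input:* a prior $\mu$, and test access to a scenario $h\sim\mu$.
>
> 1. Choose $j\in[L]$ uniformly. Run stages $1,\dots,j-1$ of the exploration on $h$.
> 2. Draw $z\sim\mu_j$. Run stages $j,\dots,L$ on $z$. This needs no access to $h$.
> 3. For each pick $o$ of each donor, and each $y\in\{z,g_1,\dots,g_{j-1}\}$, test whether $\beta_o(y)\le\beta_o(h)$.
> 4. List the helpers of all $j$-admissible sets. For each pick $s$ of $z,g_1,\dots,g_{j-1}$, find which helpers lie in $B_h(s,1)$, by binary search in the ranking of $s$ restricted to the list.
> 5. Search over all $j$-admissible $Z$ and all $Z$-classes for a slate that satisfies Lemma 12, using donors' picks at stable seats and helpers at unstable seats. Return such a slate if there is one.

**Lemma 15.** Algorithm 1 makes $2^{O(k^2\log k)}$ tests on $h$. With probability at least $1/(2L)$, it returns a slate of cost at most 2 in $d_h$.

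*Proof.* Steps 1 and 3 use at most $2kmML^2+kmL^2$ tests. The list in step 4 has size $2^{O(k^3\log k)}$, so that step uses $kL\cdot O(k^3\log k)$ tests. Step 5 needs no further tests.

Fix $j$, and condition on all samples and answers before stage $j$. The scenario that supplied these answers has conditional distribution $\mu_j$. So in Algorithm 1, $h$ and $z$ are independent samples from $\mu_j$. In the experiment of Lemma 14, the same is true of $g_j$ and $z$. In both cases, the remaining donors are generated from the earlier history and $z$ in the same way.

It follows that $h$ is served at stage $j$ in the algorithm with the same probability as $g_j$ is in that experiment. By Lemma 14, these probabilities sum to at least $1/2$ over $j\in[L]$. If $h$ is served, then (4) and Lemma 13 show that step 5 finds a slate. Lemma 12 bounds the cost of any slate that it finds. ∎

### 4.5 Putting everything together

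*Proof of Theorem 11.*

**Removing the prior.** There are finitely many scenarios, and finitely many decision trees within the test budget of Lemma 15. That lemma holds for every prior. By the minimax theorem, some distribution over these trees succeeds with probability at least $1/(2L)$ on every scenario.

Run $\lceil2L\ln(1/\eta)\rceil$ independent trees from this distribution, and verify each output with $k$ tests. Applied to the metric $d/R$, this gives a procedure $\mathrm{Search}(R)$ with the following properties.

- It makes at most $T_\eta=2^{O(k^2\log k)}\log(1/\eta)$ tests.
- Every test has the form "$\rho\le2R$?", where $\rho$ is a distance or twice a distance. The procedure depends on $R$ only through the answers.
- Every slate that it returns has cost at most $2R$.
- If $R\ge\mathrm{OPT}$, it returns a slate with probability at least $1-\eta$.

These properties also hold for $R=0$, since the answers then agree with those for all sufficiently small $R>0$.

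**Removing the knowledge of OPT.** We simulate $\mathrm{Search}(\mathrm{OPT})$ with $\eta=1/6$. When it asks whether $\rho\le2\cdot\mathrm{OPT}$, we learn $\rho$ with one query. If $\rho=0$, we answer yes.

Otherwise we run an independent auxiliary search with error $1/(6T_{1/6})$, answering each of its tests "$\rho'\le2R$?" by whether $\rho'<\rho$. This is a run of $\mathrm{Search}(R)$ for every $R<\rho/2$ sufficiently close to $\rho/2$. If it returns a slate, that slate has cost less than $\rho$, and we store it and answer no. If it does not, we answer yes.

At the end we take the cheapest of the stored slates and the output of the simulation, or an arbitrary slate if there is none.

With probability at least $2/3$, the main search would succeed if given correct answers, and every auxiliary search with $\rho>2\cdot\mathrm{OPT}$ returns a slate. Suppose that both hold. If all our answers are correct, the simulation returns a slate of cost at most $2\cdot\mathrm{OPT}$. Any incorrect answer is a no for some $\rho\le2\cdot\mathrm{OPT}$, and then we have stored a slate of cost less than $\rho$.

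The simulation uses $2^{O(k^2\log k)}$ queries in total. We repeat it $O(\log(1/\delta))$ times, keep the cheapest slate, and complete it to a feasible committee. ∎

## 5 Conclusions

For randomized algorithms with unrestricted running time, the best distortion for ordinal fair $k$-center is exactly 3 with $\mathrm{poly}(k)$ queries. It is exactly 2 when the budget may be any function of $k$. For distortions in $[2,3)$, quotas raise the worst-case number of queries from $O(k^2)$ to at least $2^{\Omega(k)}$.

Three questions remain open. The first is the correct exponent between $k$ and $k^2\log k$. The second is whether a deterministic algorithm can beat 3 with a budget independent of $n$. The third is whether the exponential lower bound persists for a constant number of groups.

## A Omitted proof from Section 2

*Proof of Proposition 3.* Take $m\ge2$ pairs of agents, and $k-1$ isolated agents at distance 3 from everyone else. Agents in different pairs are at distance 1. Partners are at distance 2, except in one uniformly random pair, where they are at distance 1. Every paired agent ranks its partner last among the paired agents, so the profile does not depend on the random pair. If quotas are wanted, let the paired agents form one group and each isolated agent its own group, all with quota one.

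We have $\mathrm{OPT}=1$. A committee of cost less than 2 must consist of the isolated agents and one member of the random pair.

Run a deterministic algorithm with $T$ queries, answering 2 whenever it queries two partners. It queries at most $T$ of the pairs, and its output can succeed for at most one more. For every other choice of the random pair, the real run is identical and fails. So the success probability is at most $(T+1)/m$, and by averaging the same holds for randomized algorithms. Since $n=2m+k-1$, we obtain $T=\Omega(n)$. ∎

## B Omitted proof from Section 3

*Proof of Corollary 10.* Take $s$ copies of the instance in Proposition 5, with separate groups and independent uniform states. Put different copies at distance 3.

To reach exactly $k$ seats, add isolated singleton groups. To reach exactly $n$ agents, add agents to the group of one $\omega$. Place them at distance 1 from that $\omega$ and from each other, and at distance 3 from everyone else. The profile remains independent of the states, and $\mathrm{OPT}=1$.

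A feasible committee has cost less than 3 for at most $(6r+1)^s$ of the $2^{Ks}$ state vectors. As in Theorem 4, an algorithm with at most $sK/2$ queries succeeds with probability at most
$$\bigl((6r+1)2^{-K/5}\bigr)^s.\tag{5}$$

Let $\Lambda=\log_2(n/k)$, and let $r_0\ge4$ be least with $K_{r_0}\ge\Lambda$. Then $r_0=\Theta(\log\Lambda)$. We choose the parameters in two cases.

- If $6r_0+2\le k$, take $r=r_0$, $K=\lfloor\Lambda/(6r+3)\rfloor$ and $s=\lfloor k/(6r+2)\rfloor$. Then $sK=\Omega(k\Lambda/\log^2\Lambda)$.
- Otherwise take $r=\lfloor(k-2)/6\rfloor$, $K=\lfloor K_r/(6r+3)\rfloor$ and $s=1$. Here $r<r_0$, so $K_r<\Lambda$. Also $K=\Omega(2^{k/7})$.

In both cases each copy has at most $2^\Lambda=n/k$ agents, so the copies and singletons together have at most $n$ agents. For sufficiently large $C$, we have $r\ge4$ and $2\le K\le K_r$, and (5) is less than $2/3$. Hence more than $sK/2$ queries are required. ∎
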